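# The Complexity of the Two-Step Iteration in Absent Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Absent multiple kernel learning (AMKL) measures the margin of each sample in the space of its observed channels. Its basic solver, I-AMKL, alternates between an ordinary MKL problem and a rescaling of the samples. It stops quickly in experiments but has no guarantee. This paper asks what the iteration computes. We show that it can simulate best-response dynamics in games, so that finding kernel weights that pass its stopping test is PPAD-complete. This holds on data sets where the margin problem that I-AMKL is meant to approximate can be solved in polynomial time. Very little absence is needed. One absent entry in the whole training set makes termination PSPACE-hard to decide, and two make the stopping test PPAD-complete to satisfy. Two algorithms show that these results are tight in the number of absent entries and in the tolerances. Finally, with $m$ channels and optimal margin $\rho$, the worst-case margin of a fixed point is $(\Theta(\rho))^m$.

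**Index Terms**—multiple kernel learning, missing data, equilibrium computation, computational complexity

## 1 Introduction

Multiple kernel learning (MKL) fits a classifier together with a convex combination of base kernels, one for each channel of the data. Its optimization is well understood. The problem is convex, and the usual alternating solvers decrease a single objective [3], [4].

The situation changes when channels are absent. Chechik et al. [2] normalize the margin of each sample by the part of the classifier that the sample observes, and Liu et al. [1] carry this idea to MKL. Their algorithm I-AMKL freezes the normalizing factors, solves an MKL problem, recomputes the factors, and repeats. They report that fewer than ten rounds usually suffice, and note that convergence is hard to guarantee.

To our knowledge, nobody has asked *what computational problem this iteration solves*. Must it stop? If not, can a better method reach a point where it would stop? How good is such a point? Our contributions are as follows.

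- Passing the stopping test is PPAD-complete, and so as hard as computing a Nash equilibrium. This holds for bounded scalar features with a constant margin.
- With $m-1$ absent entries, one round can imitate any ReLU circuit on the $m$ kernel weights. Deciding termination is therefore PSPACE-hard, also under the random masks used in [1].
- The test can be passed in polynomial time if there is only one absence pattern, or if both tolerances are coarse.
- A fixed point keeps margin at least $(\rho/2)^m$, and I-AMKL can stop with margin at most $(2\rho)^m$.

We close this section by comparing with the nearest work. (1) I-AMKL resembles repeated retraining in performative prediction [6], whose stable points are PPAD-complete [7]. The reductions in [7] choose the feedback map to encode the instance. In I-AMKL the feedback is prescribed by a 0/1 mask, and the masks in Theorems 2 and 3 depend only on the size of the instance. (2) Cycling is known for a different alternating method in sparse MKL [5], and PSPACE-hardness is known for online gradient descent on SVMs [8]. These results concern particular trajectories, whereas our PPAD results apply to every algorithm. (3) Evaluating a circuit by a linear program with graded costs is a known device, used for example in [9]. We adapt it so that the inputs are absence factors and the outputs are kernel weights.

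## 2 Related Work

### 2.1 The Sample-based Margin

There are $n$ samples with labels $y_i\in\{\pm1\}$, and $m$ channels with feature maps $\phi_p$. The mask $\mathbf s\in\{0,1\}^{n\times m}$ has $s(i,p)=1$ when sample $i$ observes channel $p$. Both classes occur, and every sample observes some channel. Write

$$f_i=\sum_p s(i,p)\langle\omega_p,\phi_p(\mathbf x_i)\rangle+b,\qquad \|\omega\|=\sum_p\|\omega_p\|.$$

The sample-based margin of [1] and its optimal value are

$$\rho_i=\frac{y_if_i}{\sum_p s(i,p)\|\omega_p\|},\qquad \rho^*=\sup_{\omega,b}\min_i\rho_i, \tag{1}$$

where the supremum requires positive denominators. For separable data, $\rho^*$ can be found by bisection over convex feasibility problems, as observed in [2]. For scalar channels these are linear programs.

### 2.2 The I-AMKL Iteration

Let $\Delta$ be the probability simplex in $\mathbb R^m$. For kernel weights $\gamma\in\Delta$ and factors $\tau\ge0$, define

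$$J(\gamma;\tau)=\min_{\omega,\,b,\,\xi\ge0}\Big\{\frac12\sum_p\frac{\|\omega_p\|^2}{\gamma_p}+C\sum_i\xi_i\ :\ y_if_i\ge\tau_i(1-\xi_i)\ \ \forall i\Big\}, \tag{2}$$

where $\gamma_p=0$ forces $\omega_p=0$. Let $J^*(\tau)=\min_\gamma J(\gamma;\tau)$. This is Eq. (11) of [1] with $\tau$ frozen.

At an optimum with $\omega\ne0$, the weights equal the *shares* $\operatorname{sh}(\omega)=(\|\omega_p\|/\|\omega\|)_p$. The update in Eq. (8) of [1] is therefore $\tau=\mathbf s\gamma$. I-AMKL starts from $\tau^{(0)}=\mathbf 1$ and repeats

$$\gamma^{(t+1)}\in\arg\min_\gamma J(\gamma;\tau^{(t)}),\qquad \tau^{(t+1)}=\mathbf s\gamma^{(t+1)} \tag{3}$$

until $\|\gamma^{(t+1)}-\gamma^{(t)}\|_\infty\le\eta$.

### 2.3 Equilibrium Computation

PPAD is the class of search problems that reduce to End-of-Line [10]. A *ReLU circuit* has gates $g_j=\max\{0,\ell_j(g_1,\dots,g_{j-1})\}$, where the $\ell_j$ and the outputs are rational affine functions. The *regret* of a player is the gain from switching to a best response. We use the PPAD-hardness of three problems.

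- **(H1)** In a two-player $k\times k$ game with payoffs in $[0,1]$, find a profile with both regrets at most $1/k$ [11].
- **(H2)** Find an exact fixed point of a ReLU circuit from $[0,1]^2$ to itself [9, Theorem 14].
- **(H3)** In a polymatrix game of degree three with two actions per player and bounded payoffs, find a profile in which all but a fraction $c_1$ of the players have regret at most $c_2$. Here $c_1,c_2>0$ are absolute constants.

The hardness of (H3) is the PCP-for-PPAD conjecture, in the form given in [12, Theorem 2]. A proof appears in the recent preprint [13]. Only Corollary 1(ii) depends on it.

## 3 The Stopping Problem of I-AMKL

### 3.1 Stopping Pairs

We allow the inner solver to be inexact. Call $\gamma'$ an *$\epsilon$-answer at $\tau$* if $J(\gamma';\tau)\le(1+\epsilon)J^*(\tau)$. Call $(\gamma,\gamma')$ an *$(\epsilon,\eta)$-stopping pair* if

$$\gamma'\text{ is an $\epsilon$-answer at }\mathbf s\gamma\qquad\text{and}\qquad\|\gamma'-\gamma\|_\infty\le\eta. \tag{4}$$

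A run that stops has found such a pair. A hardness result for stopping pairs thus covers any initialization, damping or restart rule that ends with the test (4).

Our constructions work through the hard-margin problem

$$V(\tau)=\min_{\omega,b}\{\|\omega\|:\ y_if_i\ge\tau_i\ \ \forall i\}. \tag{5}$$

**Lemma 1.** *Let $0<V(\tau)<\infty$, $C\ge2V(\tau)^2$ and $0\le\epsilon\le1$. For every $\epsilon$-answer $\gamma'$ at $\tau$, some feasible point of (5) satisfies*

$$\|\omega\|\le(1+\epsilon)V(\tau),\qquad \|\gamma'-\operatorname{sh}(\omega)\|_1\le\sqrt\epsilon .$$

Scaling the features is equivalent to changing $C$, so the results of this section stated for $C\ge8$ extend to every $C>0$.

We often use a *mirrored pair*, consisting of the samples $(z,+1)$ and $(-z,-1)$ with the same mask. In (5) it imposes $\langle z,\omega\rangle\ge\tau_i+|b|$.

### 3.2 Upper Bounds

**Theorem 1.** *Let the kernel matrices, $C$ and $\epsilon\in(0,1]$ be rational.*

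*(i) An $(\epsilon,0)$-stopping pair exists, and finding one is in PPAD.*

*(ii) If all incomplete samples observe the same channels, one can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

*(iii) For any mask and rational $\eta\in(0,1]$, an $(\epsilon,\eta)$-stopping pair can be found in time $(2m/(\epsilon\eta))^{O(1/\eta)}$ times a polynomial in the input size.*

Parts (ii) and (iii) use algorithms other than (3). All proofs are given in the appendix.

### 3.3 I-AMKL Simulates Games

Consider $N$ players with $k$ actions each, and index the actions by $j=(v,q)$. Under a mixed profile $\pi$, action $j$ costs $(A\pi)_j$. By shifting and scaling, assume that

$$A\ge0,\qquad \sum_v\max_qA_{(v,q),j}\le1\quad\text{for all }j. \tag{6}$$

Fix a rational $0<\alpha\le1/2$. Create two scalar channels for each $j$, so that $m=2Nk$, and write their coefficients as $g_j/N$ and $u_j/N$. Add two mirrored pairs for each $j$.

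- The first observes only these two channels, with features $1$ and $0$.
- The second is complete. Its features are chosen so that $\langle z,\omega\rangle=U_v+\alpha^2u_j+\alpha(Ag)_j$, where $U_v=\sum_qu_{v,q}$.

Let $x_j$ be $N$ times the total weight that $\gamma$ gives to the two channels of $j$. At $\tau=\mathbf s\gamma$, problem (5) minimizes $\|g\|_1+\|u\|_1$ subject to

$$g_j\ge x_j,\qquad U_v+\alpha^2u_j+\alpha(Ag)_j\ge1 . \tag{7}$$

The solution copies $x$ into $g$ and places a smoothed best response $u^*(x)$ in $u$. One round of I-AMKL therefore replaces $x$ by a multiple of $x+u^*(x)$, much like the map in Nash's existence proof [15].

**Theorem 2.** *Let $C\ge8$. From any $\big(\alpha^3/(12k),\,\alpha/m\big)$-stopping pair of this data set, one can compute in polynomial time a profile whose average regret is at most $21\alpha$.*

**Corollary 1.** *Finding an $(\epsilon,\eta)$-stopping pair is PPAD-complete for separable data with scalar channels in each of the following cases.*

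*(i) $\epsilon$ and $\eta$ are inverse polynomials in $m$, all features lie in $[-4,4]$, and $\rho^*\ge1/2$.*

*(ii) $\epsilon=c$ and $\eta=c/m$ for an absolute constant $c>0$, given the hardness of (H3).*

On these data sets, (1) can be solved to any precision by linear programming. Unless PPAD is tractable, the heuristic has set itself a harder task than the problem it approximates. This does not conflict with the monotone variant I-AMKL-$\lambda$ of [1], which does not enforce $\tau=\mathbf s\gamma$.

### 3.4 I-AMKL Simulates Circuits

Suppose that sample $p$ lacks only channel $p$, for $p<m$, and that all other samples are complete. Then $\tau=(t,\mathbf 1)$ with $t_p=1-\gamma_p$, so $t$ determines $\gamma$. Even this mask allows an arbitrary update.

**Theorem 3.** *Let a ReLU circuit compute $\Psi:[0,1]^{m-1}\to\Delta$, and let $\zeta\in(0,1)$ be rational. In polynomial time one can construct a separable data set with this mask and a rational $\epsilon>0$ with the following property. For all $C\ge8$ and all $t$, every $\epsilon$-answer $\gamma'$ at $(t,\mathbf 1)$ satisfies $\|\gamma'-\Psi(t)\|_1\le\zeta$.*

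**Corollary 2.** *(i) Fix $0<\eta\le1/4$. Deciding whether I-AMKL stops is PSPACE-hard with two channels and one absent entry.*

*(ii) Fix $m$ and $1\le h\le m-2$. The reduction in (i) can instead output a complete data set with $m$ channels. It is then correct with probability at least $0.99$ when each sample independently loses $h$ uniformly random channels.*

*(iii) Finding an $(\epsilon,1/7)$-stopping pair, with $\epsilon$ given in binary, is PPAD-complete with three channels and two absent entries.*

Part (ii) covers all nine missing ratios in the 20-kernel experiments of [1]. The data in Theorem 3 have an exponential dynamic range and need an exponentially accurate solver. For part (iii), Theorem 1(iii) shows that inverse polynomial accuracy would not give hardness. Table 1 collects the results.

**TABLE 1:** Complexity of finding an $(\epsilon,\eta)$-stopping pair.

| Absence | $\epsilon$ | $\eta$ | Complexity |
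|---|---|---|---|
| one pattern | exponentially small | $0$ | polynomial |
| two entries | exponentially small | $1/7$ | PPAD-complete |
| arbitrary | inverse polynomial | constant | polynomial |
| arbitrary | inverse polynomial | inverse polynomial | PPAD-complete |
| arbitrary | constant | $c/m$ | PPAD-complete, using [13] |

## 4 Margin Analysis

We next ask how much of the optimal margin a fixed point keeps.

**Theorem 4.** *Assume $\|\phi_p(\mathbf x_i)\|\le1$ for all observed entries.*

*(i) Let $\rho^*>0$. If $\omega\ne0$ and $(\omega,b)$ solves (5) at its own factors $\tau=\mathbf s\operatorname{sh}(\omega)$, then $\rho_i\ge(\rho^*/2)^m$ whenever $\rho_i$ is defined.*

*(ii) For all $m\ge2$ and $0<\rho\le1/2$, there is a data set with $\rho^*\ge\rho$ on which, for all large $C$, I-AMKL reaches a fixed point in one round and every sample has margin $(2\rho)^m/(1+2\rho)^{m-1}$.*

The example in (ii) is triangular, like the known slow instances for AdaBoost [16]. It contains a complete sample, so the convex program in Eq. (28) of [1] reduces to MKL with zero-filling and returns the same classifier. That program is therefore not equivalent to (1), and it suffers the same exponential loss.

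## 5 A Worked Example

Six samples suffice to make I-AMKL cycle. Take three scalar channels, $C=2^5$, and the mirrored pairs of

$$(3,\ 0,\ \text{absent}),\qquad(-15,\ 1,\ 2),\qquad(0,\ 2/3,\ 1/3).$$

Let $t$ be the factor of the first pair. Problem (5) minimizes $|\omega_1|+|\omega_2|+|\omega_3|$ subject to

$$3\omega_1\ge t,\qquad \omega_2+2\omega_3\ge1+15\omega_1,\qquad 2\omega_2+\omega_3\ge3 .$$

At $t=1$ the first two constraints give $\|\omega\|\ge1/3+3$. At $t=1/10$ the first and third give $\|\omega\|\ge1/30+3/2$. Each bound is attained only at the point shown below.

| $t$ | $\omega$ | $\gamma$ | next $t=\gamma_1+\gamma_2$ |
|---|---|---|---|
| $1$ | $(1/3,\,0,\,3)$ | $(1/10,\,0,\,9/10)$ | $1/10$ |
| $1/10$ | $(1/30,\,3/2,\,0)$ | $(1/46,\,45/46,\,0)$ | $1$ |

By Lemma 1 with $\epsilon=0$, I-AMKL alternates between these rows forever.

## 6 Conclusion

Freezing the denominators of the sample-based margin turns an optimization problem into an equilibrium problem. The equilibria are PPAD-complete to find and can be exponentially worse than the optimum. These are worst-case results, and they do not contradict the fast termination observed in [1].

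Two questions remain. One is to find checkable conditions on the kernels that explain that observation. The other is to treat the Euclidean normalization of [2], since our constructions use the sum of channel norms.

# Appendix

## 1 Summary

Section 2 proves Lemma 1, and Section 3 proves the upper bounds. Section 4 treats games. Sections 5 and 6 treat circuits and their consequences. Section 7 proves the margin bounds.

## 2 Proof of Lemma 1

Write $V=V(\tau)$. A solution of (5), with its shares as weights, shows that $J^*(\tau)\le V^2/2$.

Let $(\omega,b,\xi)$ attain $J(\gamma';\tau)$. Put $Q=\sum_p\|\omega_p\|^2/\gamma'_p$ and $\bar\xi=\max_i\xi_i$. Since $C\ge2V^2$, we have $Q+4V^2\bar\xi\le(1+\epsilon)V^2$. Hence $\bar\xi\le1/2$ and

$$Q\le(1+\epsilon-4\bar\xi)V^2\le(1+\epsilon)(1-\bar\xi)^2V^2 .$$

Divide $(\omega,b)$ by $1-\bar\xi$. The new point is feasible for (5), and by Cauchy–Schwarz it satisfies $V^2\le\|\omega\|^2\le Q\le(1+\epsilon)V^2$. With $a=\operatorname{sh}(\omega)$, Cauchy–Schwarz also gives

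$$\|a-\gamma'\|_1^2\le\sum_{p:\gamma'_p>0}\frac{(a_p-\gamma'_p)^2}{\gamma'_p}=\frac{Q}{\|\omega\|^2}-1\le\epsilon .\qquad\blacksquare$$

## 3 Proof of Theorem 1

**Stability.** Let $\lambda\ge1$. If $\gamma''\ge\gamma'/\lambda$, and $\tau,\tau'>0$ agree entrywise within a factor $\lambda$, then

$$J(\gamma'';\tau')\le\lambda^3J(\gamma';\tau). \tag{A1}$$

To see this, multiply $(\omega,b)$ by $\lambda$. The regularizer grows by a factor of at most $\lambda^3$. Each normalized score $w=y_if_i/\tau_i$ is multiplied by some $r\in[1,\lambda^2]$, and $(1-rw)_+\le r(1-w)_+$.

**A continuous selection.** Let $\delta=\epsilon/50$ in parts (i) and (ii), and $\delta=\epsilon\eta/50$ in part (iii). Put $\Delta_\delta=\{\gamma\in\Delta:\gamma\ge\delta/m\}$, and consider $\tau\in[\delta/m,1]^n$.

Let $B\ge1$ bound the kernel diagonals. Then

$$J_0:=\min\{C/2,\ \delta^2/(8Bm^2)\}\le J\le Cn .$$

The upper bound comes from the zero classifier. For the lower bound, $J<C/2$ forces all slacks below $1/2$. Adding the constraints of two samples with opposite labels then gives $2\sqrt B\|\omega\|\ge\delta/m$.

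The function $J(\cdot;\tau)$ is convex, so we may define

$$G(\tau)=\arg\min_{\gamma\in\Delta_\delta}\ J(\gamma;\tau)+\delta J_0\|\gamma\|_2^2 .$$

Mixing an optimal $\gamma$ with the uniform vector shows that $\min_{\Delta_\delta}J\le J^*/(1-\delta)$. Thus $G(\tau)$ is a $3\delta$-answer at $\tau$.

By (A1), $J$ is Lipschitz on these domains, with a constant of polynomial bit length. Strong convexity then makes $G$ Hölder continuous with exponent $1/2$, again with such a constant. Each value of $J$ is the value of a convex quadratic program, so the ellipsoid method computes $G$ to any number of bits in polynomial time.

An additive error of $\delta^2/m$ within these domains changes an entry by a factor of at most $1+\delta$. Since $(1+3\delta)(1+\delta)^6\le1+\epsilon/4$, inequality (A1) gives:

> $(*)$ If $\gamma'\in\Delta_\delta$ and $\tau'\in[\delta/m,1]^n$ are entrywise within $\delta^2/m$ of $G(\tau)$ and $\tau$, then $\gamma'$ is an $(\epsilon/4)$-answer at $\tau'$.

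**Part (i).** The map $\gamma\mapsto G(\mathbf s\gamma)$ sends $\Delta_\delta$ continuously to itself. By $(*)$, any point that it moves by at most $\delta^2/m$ gives a stopping pair $(\gamma,\gamma)$. Finding such a point is in PPAD for polynomially computable and polynomially continuous maps [14, Proposition 2.2]. Exact computability is obtained by interpolating rounded values of $G$ on an exponentially fine triangulation.

**Part (ii).** Let $S$ be the common observed set. Let $\tau(t)$ equal $t$ on incomplete samples and $1$ on the others. The function $t\mapsto\sum_{p\in S}G(\tau(t))_p$ maps $[\delta/m,1]$ to itself. By Hölder continuity, polynomially many bisection steps find a $t$ that it moves by at most $\delta^2/(2m)$. Let $\gamma\in\Delta_\delta$ be within $\delta^2/(2m)$ of $G(\tau(t))$ in $\ell_1$. By $(*)$, the pair $(\gamma,\gamma)$ is a stopping pair.

**Part (iii).** We enumerate sparse candidates, in the spirit of [17]. For $\gamma\in\Delta$, put

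$$w=(\gamma-\eta/2)_+,\qquad T(\gamma)=w+(1-\|w\|_1)\mathbf 1/m .$$

The vector $w$ has at most $2/\eta$ nonzero entries, and $\|w\|_1\le1-\eta/2$. Hence $T(\gamma)\in\Delta_\delta$. Also $\|T(\gamma)-\gamma\|_\infty\le\eta/2$, because $T$ replaces the numbers $\min\{\gamma_p,\eta/2\}$ by their average.

Brouwer's theorem gives a point $\gamma^\circ=T(G(\mathbf s\gamma^\circ))$. Round its vector $w$ down to multiples of $\delta^2\eta/(4m)$, and spread the remaining mass uniformly. The resulting $\gamma\in\Delta_\delta$ is within $\delta^2/m$ of $\gamma^\circ$, and it belongs to an explicit list of $(2m/(\epsilon\eta))^{O(1/\eta)}$ candidates. By $(*)$, the point $G(\mathbf s\gamma^\circ)$ is an $(\epsilon/4)$-answer at $\mathbf s\gamma$. It lies within $\eta$ of $\gamma$.

For each candidate $\gamma$, minimize $J(\cdot;\mathbf s\gamma)$ to relative accuracy $\delta$ twice: over the points of $\Delta_\delta$ within $\eta$ of $\gamma$, and over all of $\Delta_\delta$. Accept if the ratio of the two values is at most $1+\epsilon/2$. The candidate above is accepted. Every accepted candidate gives a stopping pair, since $(1+\epsilon/2)(1+\delta)/(1-\delta)\le1+\epsilon$. $\blacksquare$

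## 4 Proof of Theorem 2 and Corollary 1

Let $(\gamma,\gamma')$ be the stopping pair, and let $\epsilon=\alpha^3/(12k)$. Note that $\|x\|_1=N$. Condition (6) implies

$$\sum_v\|(Aw)_v\|_\infty\le\|w\|_1\quad\text{for every }w. \tag{A2}$$

**The reference solution.** Put $c=Ax$. For each player $v$, let $\mu_v\in[0,1]$ and $u_v^*$ solve

$$u^*_{v,q}=(1-\mu_v-\alpha c_{v,q})_+/\alpha^2,\qquad \sum_qu^*_{v,q}=\mu_v .$$

The solution exists and is unique, because the sum is continuous and nonincreasing in $\mu_v$ and vanishes at $\mu_v=1$. It can be computed by sorting. Let $\bar\mu$ be the average of the $\mu_v$. The point $(x,u^*)$ satisfies (7), so $1\le V\le1+\bar\mu\le2$.

**Every near-optimal solution is close to it.** Let $(g,u)$ be the point given by Lemma 1. The samples are mirrored and the coefficients in (7) are nonnegative. We may therefore set $b=0$ and take absolute values, which preserves feasibility and the shares.

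Put $e=g-x\ge0$ and

$$D_v=U_v-\mu_v+\alpha\|(Ae)_v\|_\infty .$$

By (7), $\alpha^2u_{v,q}\ge1-\mu_v-\alpha c_{v,q}-D_v$. If $D_v<0$, this gives $u_v\ge u_v^*$ and hence $U_v\ge\mu_v$, a contradiction. So $D_v\ge0$ and $u_{v,q}\ge u^*_{v,q}-D_v/\alpha^2$. It follows that

$$\|u_v-u_v^*\|_1=U_v-\mu_v+2\sum_q(u^*_{v,q}-u_{v,q})_+\le3kD_v/\alpha^2 .$$

Near-optimality gives $\|e\|_1+\sum_v(U_v-\mu_v)\le2\epsilon N$. With (A2), this becomes $(1-\alpha)\|e\|_1+\sum_vD_v\le2\epsilon N$. Therefore

$$\|(g,u)-(x,u^*)\|_1\le6k\epsilon N/\alpha^2=\alpha N/2 .$$

Since $\|(x,u^*)\|_1\ge N$, the shares of the two points differ by at most $\alpha$ in $\ell_1$.

**Using the stopping test.** We have $\sqrt\epsilon\le\alpha$ and $\|\gamma-\gamma'\|_1\le\alpha$. Thus $\gamma$ is within $3\alpha$ of $(x,u^*)/(N(1+\bar\mu))$ in $\ell_1$. Add the two coordinates of each action and multiply by $N(1+\bar\mu)\le2N$. This gives

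$$\|\bar\mu x-u^*\|_1\le6\alpha N. \tag{A3}$$

**The profile.** Since $u^*_{v,q}\le1$, we have

$$1-\mu_v\le\alpha^2+\alpha\min_qc_{v,q}. \tag{A4}$$

Averaging and using (A2) yields $1-\bar\mu\le2\alpha$. Obtain $\pi_v$ from $u^*_v$ by adding mass $1-\mu_v$ to an action that minimizes $c_{v,q}$. By (A3),

$$\|\pi-x\|_1\le\|\pi-u^*\|_1+\|u^*-\bar\mu x\|_1+(1-\bar\mu)N\le10\alpha N .$$

If $u^*_{v,q}>0$, then $\alpha c_{v,q}<1-\mu_v$. By (A4), every action in the support of $\pi_v$ is therefore within $\alpha$ of the minimum of $c_v$. The regret of $v$ under $\pi$ is at most $\alpha+2\|(A(\pi-x))_v\|_\infty$. By (A2), its average is at most $21\alpha$. $\blacksquare$

**Proof of Corollary 1.** Membership follows from Theorem 1(i).

For (i), use (H1) with $N=2$, costs equal to one minus the payoffs, and $\alpha=1/(42k)$. Then both regrets are at most $1/k$. The features are bounded by $N(1+\alpha^2)\le4$, and the choice $g_j=u_j=1/k$ has all margins at least $1/2$.

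For (ii), bounded degree lets us obtain (6) by a constant rescaling of the costs. For a small constant $\alpha$, Markov's inequality turns average regret $21\alpha$ into a solution of (H3). $\blacksquare$

## 5 Proof of Theorem 3

Clip the inputs inside the circuit, so that $\Psi$ is defined on $[0,2]^{m-1}$. We prove the theorem on this larger domain, which Section 6 uses.

Let $g^*\in\mathbb R_+^K$ list the inputs $g_j^*=t_j$ for $j<m$, followed by the gate values. Let $\psi_p$ be the affine outputs, so that $\psi(g^*)=\Psi(t)$. Let $L\ge1$ bound the absolute values of all coefficients and constant terms. Then $\|g^*\|_1\le M:=2m(1+L)^K$. Set

$$\theta=\min\Big\{\frac1{16L},\frac{\zeta}{4m(M+2)}\Big\},\quad \sigma=\frac{\theta^{K+1}}{4L},\quad \delta=\frac{\sigma}{3M},\quad \epsilon=\min\Big\{\frac\sigma6,\frac{\zeta^2}4\Big\}.$$

All these numbers have polynomial bit length.

**The data.** Write $\omega_p=u_p\in\mathbb R$ for $p<m$, and $\omega_m=(u_m,\delta g)\in\mathbb R^{1+K}$. Define

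$$U=\sum_pu_p,\qquad W(g)=\sum_{j=1}^K\theta^jg_j,\qquad v=U-1-W(g).$$

For $p<m$, sample $p$ is positive and lacks channel $p$. Its only nonzero feature is $1/\delta$, in the coordinate of $g_p$. It imposes $g_p+b\ge t_p$.

Next, let $D$ range over the affine functions

$$0,\qquad -g_j\ \text{ and }\ \ell_j(g)-g_j\quad(j\ge m),\qquad \psi_p(g)-u_p\quad(p\le m).$$

Each inequality $v\ge D/(2L)$ has the form $\langle z,\omega\rangle\ge c$ with $c\in[1/2,3/2]$. Add the complete mirrored pair of $z/c$. It imposes $v\ge D/(2L)+c|b|$. In particular, every feasible point has $v\ge|b|$ and $D\le2Lv$ for all $D$.

**The reference solution.** Take $b=0$, $g=g^*$ and $u=\Psi(t)+W(g^*)\mathbf e_m$. Then $v=0$ and every $D\le0$, so this point is feasible. With $U^*=1+W(g^*)\le1+\theta M$, we obtain

$$0<V\le U^*+\sigma/3\le2 .$$

**Claim.** *Every feasible point with $\|\omega\|\le U^*+\sigma$ satisfies $\|\operatorname{sh}(\omega)-\Psi(t)\|_1\le\zeta/2$.*

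Let $d=g-g^*$ and $E=\sum_j\theta^j|d_j|$. For an input we have $-d_j\le v$. For a gate we have $g_j\ge\max\{0,\ell_j(g)\}-2Lv$. In both cases,

$$(-d_j)_+\le L\sum_{i<j}|d_i|+2Lv .$$

Use $|d_j|=d_j+2(-d_j)_+$ and $\sum_{j>i}\theta^j\le2\theta^{i+1}$ to get

$$E\le W(d)+4L\theta E+8L\theta v\le W(d)+(E+v)/2 .$$

Hence $(E+v)/2\le W(d)+v=U-U^*\le\sigma$, where the last step uses $U\le\|\omega\|$. The output constraints now give

$$\|\omega_p\|\ge u_p\ge\Psi_p(t)-L\theta^{-K}E-2Lv\ge\Psi_p(t)-\theta .$$

Since $\|\omega\|\le1+\theta(M+1)$, the share of channel $p$ is at least $\Psi_p(t)-\theta(M+2)$. Both vectors sum to one, so their $\ell_1$ distance is at most $2m\theta(M+2)\le\zeta/2$. This proves the claim.

Finally, for every $\epsilon$-answer $\gamma'$, Lemma 1 supplies a feasible point of norm at most $V+2\epsilon\le U^*+2\sigma/3$. Its shares are within $\sqrt\epsilon\le\zeta/2$ of $\gamma'$, and the claim completes the proof. $\blacksquare$

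## 6 Proof of Corollary 2

**Part (i).** Given a Boolean circuit $F:\{0,1\}^k\to\{0,1\}^k$, it is PSPACE-hard to decide whether the orbit of $0^k$ reaches a fixed point. Indeed, let $F$ advance a polynomial-space machine that rests on acceptance and enters a two-cycle on rejection.

Encode a bit $a$ and a word $w\in\{0,\dots,2^k-1\}$ as $x=a/2+2^{-k-2}w$. Let the successor of $(a,w)$ be $(1-a,F(w))$ if $F(w)\ne w$, and $(a,w)$ otherwise.

A ReLU circuit can extract the bits of a code exactly from any input within $2^{-k-4}$ of it, by successive comparisons with steep ramps (see [9, Lemma 9]). It can then compute the successor code $x'$, clipped to $[0,1]$. Feed this circuit the input $1-t$ and put $\Psi(t)=(x',1-x')$. Apply Theorem 3 with $\zeta\le\min\{2^{-k-6},\eta/2\}$.

The initial factor $t=1$ encodes $(0,0^k)$. By induction, $\gamma_1$ stays within $\zeta$ of the successive codes. When the bit $a$ flips, consecutive weights differ by at least $1/4+2^{-k-2}-2\zeta>1/4$. When the state is fixed, they differ by at most $2\zeta\le\eta$. So I-AMKL stops exactly when the orbit reaches a fixed point.

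**Part (ii).** Start from the data set in (i), with $n$ samples, and modify it as follows.

1. Fill its absent entry with zero, and add $m-2$ channels whose features are zero. Fix a set $Z$ of $h$ new channels.
2. Give each sample a target set $Z_i$ of size $h$. For sample 1, take $Z$ with one element replaced by channel 1. For the others, take $Z_i=Z$.
3. Add one coordinate to every channel. In that coordinate, sample $i$ has value $y_iR$ on the channels in $Z_i$ and $0$ on the others.
4. Repeat each sample $\lceil\binom mh\ln(100n)\rceil$ times.

With probability at least $0.99$, every sample has a copy that loses exactly $Z_i$. Let $\tau_0$ and $\tau_1$ be the factors of the copies that lose $Z$ and $Z_1$, respectively.

Suppose that $\tau_0\ge1/2$, and divide all factors in (5) by $\tau_0$. The copies that lose their target sets impose exactly the old constraints, with $t=\tau_1/\tau_0\in[0,2]$. Every other copy observes a channel in its target set and has factor at most $2$.

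Extend the reference solution by putting $\sigma/(3m)$ on each coordinate from step 3. For a large enough $R$ of polynomial bit length, this point satisfies the constraints of all other copies. The rescaled optimum is thus at most $U^*+2\sigma/3\le2$, and the point from Lemma 1 has rescaled norm at most $U^*+\sigma$.

The claim in Section 5 used only the old constraints, $U\le\|\omega\|$ and $u_p\le\|\omega_p\|$. It therefore still applies, and the next weights are within $\zeta$ of $(\Psi(t),0,\dots,0)$.

These weights give $Z$ mass at most $\zeta$. In the next round, $\tau_0\ge1-\zeta$ and $|t-(1-\gamma_1)|\le2\zeta$. The input error is at most $3\zeta\le2^{-k-4}$, so the induction in (i) goes through.

**Part (iii).** Rescale an instance $F$ of (H2) to the square $P=[1/6,1/3]^2$. There is a $\nu>0$ of polynomial bit length such that any rational $x\in P$ with $\|F(x)-x\|_\infty\le\nu$ yields an exact fixed point. To find it, fix the active piece of each gate at $x$ and minimize the displacement over the resulting polygon. This is a linear program whose optimum has polynomial bit length, so an optimum of at most $\nu$ is zero.

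Extend $F$ to $\mathbb R^2$ by first projecting onto $P$. Let $H(x)$ be the projection of $x+(F(x)-x)/\nu$ onto $[0,1/2]^2$.

- If $F_j(x)-x_j>\nu$, then $x_j<1/3$ and $H_j(x)-x_j>1/6$.
- If $F_j(x)-x_j<-\nu$, then $x_j>1/6$ and $x_j-H_j(x)>1/6$.

So $\|H(x)-x\|_\infty\le1/6$ implies $\|F(x)-x\|_\infty\le\nu$. The same bound then holds at the projection of $x$ onto $P$.

Apply Theorem 3 with $\zeta=1/42$ and $\Psi=(H_1,H_2,1-H_1-H_2)$, evaluated at $x=\mathbf 1-t$. An $(\epsilon,1/7)$-stopping pair gives $x=(\gamma_1,\gamma_2)$ with $\|H(x)-x\|_\infty\le1/7+1/42=1/6$. This proves hardness, and membership follows from Theorem 1(i). $\blacksquare$

## 7 Proof of Theorem 4

**Part (i).** At such a fixed point, $y_if_i\ge\tau_i$ means $\rho_i\ge1/V(\tau)$. Since $\tau\le\mathbf 1$, it suffices to bound $\beta=1/V(\mathbf 1)$ from below.

We have $\beta=\max_{\|\omega\|\le1,\,b}\min_iy_if_i$. By the minimax theorem, there is a probability vector $\lambda$ on the samples with

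$$\sum_i\lambda_iy_i=0,\qquad\Big\|\sum_i\lambda_iy_is(i,p)\phi_p(\mathbf x_i)\Big\|\le\beta\quad\text{for all }p. \tag{A5}$$

Fix $0<\rho<\rho^*$ and a classifier $(\omega^*,b^*)$ whose margins are all at least $\rho$. We delete channels one at a time, each with all samples that observe it, until one class is exhausted.

At a given stage, let $R$ be the deleted $\lambda$-mass. For a remaining channel $p$, let $\ell_p$ be the mass of the remaining samples that observe it. Let $a>0$ be the sum of $\|\omega_p^*\|$ over the remaining channels.

Some remaining sample has $y_ib^*=-|b^*|$. Its margin gives $\rho\le1$ and $|b^*|\le(1-\rho)a$. Now sum the margin inequalities of the remaining samples with weights $\lambda_i$. By (A5),

$$\rho\sum_{p\text{ remaining}}\|\omega^*_p\|\,\ell_p\le a(\beta+R)+|b^*|R\le aT,\qquad T:=\beta+(2-\rho)R .$$

So some remaining channel has $\ell_p\le T/\rho$. Deleting it multiplies $T$ by at most $2/\rho$.

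Initially $T=\beta$, and always $T\ge R$. If the process takes $m$ steps, it ends with $R=1$. If it takes fewer, it ends with $R\ge1/2$, because each class has mass $1/2$. In both cases $\beta\ge(\rho/2)^m$. Now let $\rho\to\rho^*$.

**Part (ii).** Put $r=1+1/(2\rho)$ and $\beta=2\rho\,r^{1-m}\le1/2$. Write $\omega_j=w_j\in\mathbb R$ for $j<m$, and $\omega_m=(w_m,w_0)$. For $j=1,\dots,m$, add a mirrored pair that observes channels $j,\dots,m$ and has

$$\langle z_j,\omega\rangle=\rho w_j-\frac12\sum_{l=j+1}^mw_l+\beta w_0 .$$

All features have norm at most one. Taking $w_0=0$ and $w_j=\delta^j$ with $\delta\to0$ shows that $\rho^*\ge\rho$.

Let $\lambda_1=1$ and $\lambda_j=\frac1{2\rho}\sum_{i<j}\lambda_i$ for $j\ge2$, so that $\sum_j\lambda_j=r^{m-1}$. Sum the constraints at $\tau=\mathbf 1$ with these weights. The variables $w_2,\dots,w_m$ cancel, and we obtain

$$w_1/2+w_0\ge1/\beta .$$

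The unique solution of (5) is therefore $w_0=1/\beta$, with all other variables zero. By Lemma 1, for $C\ge2/\beta^2$ the first round returns this classifier and puts all weight on channel $m$. Every sample observes that channel, so the next factors are again $\mathbf 1$. Every margin equals $\beta=(2\rho)^m/(1+2\rho)^{m-1}$. $\blacksquare$
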